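\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Nu}{\mathcal{N}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{\LARGE \bf Sharp Gradient Growth Thresholds for a Nussbaum-Type\\ Optimal Consensus Controller with Real-Time Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang's real-time gradient controller achieves optimal consensus for integrator chains with unknown control directions when the gradients are globally Lipschitz. This paper determines how fast the gradients of strongly convex costs may grow if the controller is left unchanged. Let them grow like $|y|^p$ and let the Nussbaum function be $e^{\theta^2}\sin\theta$. On connected undirected graphs, global convergence is guaranteed for first-order agents if and only if $p\le 3$, for second-order agents for every $p$, and for agents of higher order for no $p>1$. For $\theta^m\sin\theta$ with $m\ge2$, the exact first-order condition is $p<3-2/m$. The counterexamples consist of identical agents with identical initial states, and they cannot be removed by tuning the common design constants.
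\end{abstract}

\section{Introduction}

In optimal consensus, a group of agents must agree on the minimizer of a sum of private cost functions \cite{nedic}. For agents with high-order dynamics, a convenient approach is to let a distributed generator compute the minimizer while each agent tracks its own generator state \cite{tdh}. When the gradient can be measured only at the current output, the generator and the agents form a feedback loop. This loop is usually closed by a high-gain argument, which needs a global Lipschitz constant of the gradients \cite{tdh,tangreg}.

Tang \cite{tang} brought unknown control directions into this framework by means of Nussbaum gains \cite{nussbaum,wb}. By Theorem~2 of \cite{tang}, real-time gradients suffice for integrator chains of arbitrary orders with a common unknown direction. The Nussbaum function there belongs to a class studied in \cite{chen}, with $e^{\theta^2}\sin\theta$ as the working example. The costs are strongly convex with globally Lipschitz gradients, which excludes every polynomial cost of degree above two. On undirected graphs, primal-dual flows need no global Lipschitz bound \cite{kia}, and a Nussbaum gain can grow without limit. One may therefore expect the bound to be removable.

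Nonlinearities with a known growth bound can be handled by building that bound into a Nussbaum controller \cite{ryan}, and interconnected systems with different unknown directions have been treated by dedicated designs \cite{ye,zsw}. Critical growth exponents are known for output feedback \cite{mpd} and for discrete-time adaptive control \cite{guo,liu}. These results do not decide what the controller of \cite{tang} does with superlinear gradients. We know of no earlier convergence theorem or counterexample for that case.

This paper gives the answer summarized below, where the gradients grow like $|y|^p$, the graph is undirected and connected, and $m\ge 2$. Each entry lists the exponents for which global convergence is guaranteed.
\begin{center}
\begin{tabular}{c|c|c}
agent order & gain $e^{\theta^2}\sin\theta$ & gain $\theta^m\sin\theta$\\ \hline
$1$ & exactly $p\le3$ & exactly $p<3-2/m$\\
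$2$ & every $p$ & at least $p<2m-1$\\
$\ge3$ & no $p>1$ & no $p>1$
\end{tabular}
\end{center}
The contribution has two parts. First, we remove the global Lipschitz assumption for agents of order at most two, with arbitrary control directions and without a high-gain condition. Second, we construct unbounded solutions which show that five of the six entries are exact. In particular, the tolerated growth is not monotone in the order: for a sextic cost and the gain $e^{\theta^2}\sin\theta$, global convergence holds at order two and at no other order.

Section~\ref{sec:pre} collects notation and standard tools, and Section~\ref{sec:form} states the problem. The theorems are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_t$ for the norm of $L^2(0,t)$, and $\lceil y\rfloor^p=|y|^{p-1}y$. The letter $C$ denotes positive constants that do not depend on time, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. The Laplacian $L$ of a weighted digraph annihilates the all-one vector $\mathbf 1$. For a connected undirected graph, $L$ is symmetric and is positive definite on $\mathbf 1^\perp$.

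Besides Barbalat's lemma \cite[Lemma 8.2]{khalil}, we use two standard facts.

(F1) By Young's convolution inequality, an exponentially stable, strictly proper linear system maps $L^s$ boundedly into $L^2$ for $1\le s\le2$.

(F2) For a $C^1$ vector field, consider the equilibria whose linearization has an eigenvalue with positive real part. The initial states whose solutions converge to such an equilibrium form a Lebesgue null set. Indeed, by the center-stable manifold theorem \cite[Theorem III.7]{shub}, each such equilibrium has a neighborhood in which the orbits that never leave lie on a $C^1$ manifold of positive codimension. One takes a countable subcover and pulls these manifolds back by the flow at integer times, as in \cite{lee}.

\section{Problem Formulation}\label{sec:form}

Consider $N$ agents
\begin{equation}\label{agent}
y_i^{(n_i)}=b_iu_i,\qquad i=1,\dots,N,
\end{equation}
with unknown constants $b_i\neq0$ and local costs $f_i\colon\R\to\R$. Let $y^\star$ minimize $\sum_if_i$. The real-time gradient controller of \cite{tang} is
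\begin{equation}\label{ctr}
\begin{aligned}
u_i&=\Nu(\theta_i)\zeta_i,& \dot r_i&=-\alpha\nabla f_i(y_i)-\beta(Lr)_i-(Lv)_i,\\
\dot\theta_i&=\zeta_i^2,& \dot v_i&=\alpha\beta(Lr)_i.
\end{aligned}
\end{equation}
Here $\zeta_i=y_i-r_i$ if $n_i=1$, and otherwise
\[
\zeta_i=k_{i1}(y_i-r_i)+\sum_{j=2}^{n_i-1}k_{ij}\e^{j-1}y_i^{(j-1)}+\e^{n_i-1}y_i^{(n_i-1)}.
\]
The \emph{design constants} are $\alpha,\beta,\e>0$ and the coefficients $k_{ij}$, which make $s^{n_i-1}+\sum_jk_{ij}s^{j-1}$ Hurwitz. We take $\theta_i(0)\ge0$ and $\Nu\in C^1$. The controller \emph{solves the optimal consensus problem} if every solution is bounded on $[0,\infty)$ and satisfies $y_i\to y^\star$ for all $i$.

The global Lipschitz condition is replaced by the following one, which holds for every strongly convex polynomial.

\begin{ass}\label{a1}
Each $f_i$ is strongly convex, $\nabla f_i$ is locally Lipschitz, and $|\nabla f_i(y)|\asymp|y|^{p_i}$ for large $|y|$, where $p_i\ge1$.
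\end{ass}

The next assumption is needed only for the convergence results.

\begin{ass}\label{a2}
The graph is undirected and connected.
\end{ass}

We ask for which exponents $p_i$ the problem is solved. The gains of main interest are
\[
\Nu_{\rm e}(\theta)=e^{\theta^2}\sin\theta,\qquad \Nu_m(\theta)=\theta^m\sin\theta\quad(m\ge2),
\]
which include both examples in \cite{tang}. For any gain, put
\[
G(\theta)=\int_0^\theta\Nu,\qquad E(\theta)=1+\int_0^\theta\Nu^2,\qquad
B(\theta)=\min\Big\{\max_{[0,\theta]}G,\ \max_{[0,\theta]}(-G)\Big\}.
\]
For $\Nu_m$, integration by parts gives
\begin{equation}\label{Gm}
G(\theta)=-\theta^m\cos\theta+O(\theta^{m-1}),\qquad B(\theta)\asymp\theta^m\qquad(\theta\to\infty).
\end{equation}
For $\Nu_{\rm e}$, let $a=j\pi$ and substitute $\theta=a+s/a$. Dominated convergence gives, for fixed $\tau$ and $j\to\infty$,
\begin{equation}\label{Ge}
G(a+\tau/a)=(-1)^j\frac{e^{a^2}}{4a^2}\big[(2\tau-1)e^{2\tau}+o(1)\big].
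\end{equation}
Taking $\tau=0$ and $\tau=1$ shows that $B(a+1/a)\ge e^{a^2}/(5a^2)$ for large $j$.

\section{Main Result}\label{sec:main}

We first prove convergence for agents of order at most two, and then construct the counterexamples.

Let $P=\max_ip_i$, and let $\bar p$ be the largest exponent of a first-order agent, with $\bar p=1$ if there is none. Along a solution, put $\Theta(t)=\max\{1,\theta_1(t),\dots,\theta_N(t)\}$.

\begin{lem}\label{l1}
Suppose Assumptions \ref{a1}--\ref{a2} hold and $n_i\le2$ for all $i$. Fix $\gamma$ with $\frac{\bar p-1}{\bar p+3}\le\gamma<1$. For each maximal solution of \eqref{agent}--\eqref{ctr}, there are a function $S(t)\ge1$ and a constant $C$ such that
\begin{align}
B(\Theta)&\le CS,\label{e1}\\
S&\le C\Theta^{\frac{P+1}2}+C\Theta\Big(S+\max_{[0,\Theta]}|G|\Big)^{\frac{\bar p-1}2},\label{e2}\\
S&\le C\Theta^{\frac{P+1}2}+C\Big(\int_0^\Theta E^\gamma\Big)^{\frac1{1-\gamma}}.\label{e3}
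\end{align}
If $\Theta$ is bounded, then the solution is bounded on $[0,\infty)$ and $y_i\to y^\star$ for all $i$.
\end{lem}

\pb
Translate $y$ and $r$ so that $y^\star=0$. Since $\sum_i\nabla f_i(0)=0$, we can translate $v$ so that
\[
\dot r_i=-g_i(y_i)-e_i,\qquad e=\beta Lr+Lv,\qquad g_i(y)=\alpha[\nabla f_i(y)-\nabla f_i(0)].
\]
Let $F_i(y)=\int_0^yg_i$ and $\ell_i=1+|y_i|^{p_i-1}$. Assumption~\ref{a1} gives $g_i/y_i\asymp\ell_i$ and $F_i\asymp y_ig_i\asymp y_i^2+|y_i|^{p_i+1}$. Put $k_i=1$ if $n_i=1$ and $k_i=k_{i1}$ if $n_i=2$. Define the nondecreasing functions
\[
J(t)=1+\sum_i\int_0^t\ell_i\zeta_i^2,\qquad S=J+\Theta^{\frac{P+1}2}.
\]

\emph{Step 1: the generator.} Let
\[
V=\frac{|r|^2}2+\frac{|v|^2}{2\alpha\beta}+\sum_{n_i=2}\frac{\e}{k_i}F_i(y_i).
\]
Since $L$ is symmetric and $\e\dot y_i=\zeta_i-k_i(y_i-r_i)$ when $n_i=2$,
\[
\dot V=-\beta r^\top Lr+\sum_i\big(-y_ig_i+\zeta_ig_i/k_i\big).
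\]
From $g_i^2\le C\ell_iy_ig_i$ we get $|\zeta_ig_i|/k_i\le\frac12y_ig_i+C\ell_i\zeta_i^2$. Hence
\begin{equation}\label{VJ}
V(t)+\sum_i\int_0^t\big(y_ig_i+|\zeta_ig_i|\big)\le CJ(t).
\end{equation}

\emph{Step 2: the coupling.} The signal $e$ is the output of a strictly proper linear system with input $(g_i)$, whose state is the projection of $(r,v)$ on $\mathbf 1^\perp\times\mathbf 1^\perp$. Its poles are the roots of $s^2+\beta\lambda s+\alpha\beta\lambda^2$ for the positive eigenvalues $\lambda$ of $L$, so it is exponentially stable.

Split $g_i$ according to whether $|y_i|\le1$ or $|y_i|>1$. By \eqref{VJ}, the first part has $L^2(0,t)$ norm at most $CJ^{1/2}$, and the second has $L^{(P+1)/P}(0,t)$ norm at most $CJ^{P/(P+1)}$. Thus (F1) gives $\|e\|_t\le CJ^{P/(P+1)}$.

If $n_i=2$, then $q_i=r_i-y_i$ satisfies $\dot q_i=-(k_iq_i+\zeta_i)/\e-g_i-e_i$. The same argument, together with $\|\zeta_i\|_t^2\le\Theta$, bounds $\|q_i\|_t$ and $\|\dot y_i\|_t$ by $C(J^{P/(P+1)}+\Theta^{1/2})$.

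\emph{Step 3: the adaptive loops.} For both orders,
\[
\dot\zeta_i=\e^{n_i-1}b_i\Nu(\theta_i)\zeta_i+k_i\big[g_i+e_i+(n_i-1)\dot y_i\big].
\]
Multiply by $\zeta_i$ and integrate. Steps 1--2 and Young's inequality yield
\begin{equation}\label{bal}
\big|\tfrac12\zeta_i^2-\e^{n_i-1}b_iG(\theta_i)\big|\le C\big(J+\Theta+\Theta^{\frac12}J^{\frac P{P+1}}\big)\le CS.
\end{equation}
If $\theta_i(t)=\Theta(t)$, then $\theta_i$ has passed through all of $[\theta_i(0),\Theta(t)]$. Since $S$ is nondecreasing, \eqref{bal} gives $-b_iG\le CS(t)$ on $[0,\Theta(t)]$. This proves \eqref{e1} for either sign of $b_i$.

\emph{Step 4: closing the estimates.} If $n_i=2$, then \eqref{VJ} gives $|y_i|^{p_i+1}\le CJ$. These agents therefore contribute at most $C\Theta J^{(P-1)/(P+1)}\le J/2+C\Theta^{(P+1)/2}$ to $J$, and
\begin{equation}\label{key}
S\le C\Theta^{\frac{P+1}2}+C\sum_{n_i=1}\int_0^t\ell_i\dot\theta_i.
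\end{equation}
If $n_i=1$, then $y_i=r_i+\zeta_i$. By \eqref{VJ} and \eqref{bal}, $y_i^2\le C(S+\max_{[0,\Theta]}|G|)$, and \eqref{e2} follows.

For these agents, the Cauchy--Schwarz inequality also gives
\[
|y_i(t)|^{\frac{p_i+3}2}\le C+C\int_0^t|y_i|^{\frac{p_i+1}2}|\Nu(\theta_i)\zeta_i|\le C\big[J(t)E(\theta_i(t))\big]^{\frac12}.
\]
Hence $\ell_i\le C[SE(\theta_i)]^\gamma$, and the sum in \eqref{key} is at most $CS^\gamma\int_0^\Theta E^\gamma$. Young's inequality gives \eqref{e3}.

Finally, if $\Theta$ is bounded, so is $S$ by \eqref{e3}. Then \eqref{VJ} and \eqref{bal} bound $r$, $v$, $\zeta$, $y$ and $\dot y$, so the solution is global. Since $y\in L^2$ by \eqref{VJ}, Barbalat's lemma gives $y\to0$.
\pe

\begin{thm}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a2} hold and $n_i\le2$ for all $i$. For all nonzero $b_i$ and all design constants, the controller \eqref{ctr} solves the optimal consensus problem in each of the following cases.
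\begin{enumerate}
\item[(a)] $\Nu=\Nu_{\rm e}$, and $p_i\le3$ whenever $n_i=1$.
\item[(b)] $\Nu=\Nu_m$, $p_i<3-2/m$ whenever $n_i=1$, and $p_i<2m-1$ whenever $n_i=2$.
\end{enumerate}
\end{thm}

\pb
By Lemma~\ref{l1}, it is enough to rule out an unbounded $\Theta$. An unbounded $\Theta$ takes every large value.

(a) Consider a time at which $\Theta=a+1/a$, with $a=j\pi$ large. For $0\le s\le\Theta$ we have $(\Theta-s)^2\le\Theta^2-\Theta s$ and $|\sin(\Theta-s)|\le s+1/a$. Thus
\[
|\Nu(\Theta-s)|\le Ca^{-1}e^{a^2-as/2},\qquad E(\Theta-s)\le1+Ca^{-3}e^{2a^2-as}.
\]
It follows that $\int_0^\Theta E^{1/3}\le Ca^{-2}e^{2a^2/3}$. Since $\bar p\le3$, we may take $\gamma=1/3$ in \eqref{e3}, which gives $S\le Ca^{-3}e^{a^2}$. For large $a$, this contradicts \eqref{e1} and $B(\Theta)\ge e^{a^2}/(5a^2)$.

(b) Here $(P+1)/2<m$ and $1/m+(\bar p-1)/2<1$. Since $\Theta\le(S+\Theta^m)^{1/m}$, inequality \eqref{e2} gives $S=o(S+\Theta^m)$ as $\Theta\to\infty$. Hence $S=o(\Theta^m)$, which contradicts \eqref{e1} and \eqref{Gm}.
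\pe

We turn to the counterexamples. By a \emph{uniform network} we mean agents on an arbitrary digraph with a common order $n$, a common $b_i=b\ne0$, common coefficients $k_{ij}=k_j$, and the common cost
\begin{equation}\label{cost}
f_i(y)=\frac{y^2}2+\frac{|y|^{p+1}}{p+1},\qquad p>1.
\end{equation}
This cost is $C^2$ and satisfies Assumption~\ref{a1}. If all agents start in the same state, they remain in the same state. Such a \emph{synchronous solution} obeys
\begin{equation}\label{one}
y^{(n)}=\kappa(\theta)\zeta,\qquad\dot r=-g(y),\qquad\dot\theta=\zeta^2,
\end{equation}
where $\kappa=b\Nu$ and $g(y)=\alpha(y+\lceil y\rfloor^p)$. Open sets and null sets below refer to the state space of \eqref{one}.

\begin{thm}\label{t2}
Consider a uniform network with $n=1$ and arbitrary design constants.
\begin{enumerate}
\item[(a)] Let $\Nu=\Nu_{\rm e}$ and $p>3$, and fix any $\theta(0)\ge0$. For almost every $(y(0),r(0))$ with $y(0)^2/2-y(0)r(0)$ sufficiently large, the synchronous solution is unbounded.
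\item[(b)] Let $\Nu=\Nu_m$. Suppose that $p>3-2/m$, or that $p=3-2/m$ and $|b|$ is sufficiently small. Then the synchronous solution escapes in finite time from a nonempty open set of initial states, on which $\theta(0)$ is large.
\end{enumerate}
\end{thm}

\pb
Both parts use the quantities
\[
W=\tfrac12y^2-yr=y\zeta-\tfrac12y^2,\qquad D=W-bG(\theta).
\]
By \eqref{one}, $\dot\zeta=\kappa\zeta+g(y)$ and $\dot D=yg(y)\ge0$.

(a) We show that a bounded solution can converge only to an unstable equilibrium. Let $a_0>\theta(0)$ be a large multiple of $\pi$. Take $W(0)>0$ so large that $D(0)>\max_{[0,a_0]}|bG|$, and suppose the solution is bounded. Then $\zeta^2$ and $yg(y)$ are integrable, so $y,\zeta\to0$ by Barbalat's lemma, and $\theta$ has a limit $\theta_\infty$. As $W\to0$, we have $-bG(\theta_\infty)\ge D(0)>0$, and hence $\theta_\infty>a_0$. Also $\theta(t)<\theta_\infty$ for all $t$, because the solution is not an equilibrium.

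Assume $\kappa(\theta_\infty)\le0$. Then $\theta_\infty$ lies in an interval $[a,a+\pi]$ on which $\kappa\le0$, where $a\ge a_0$ is a multiple of $\pi$. By \eqref{Ge}, $bG(a)\ge|b|e^{a^2}/(5a^2)$. Thus $\theta_\infty>a$, and at the time $t_a$ when $\theta=a$,
\begin{equation}\label{Wlow}
W(t_a)\ge|b|e^{a^2}/(5a^2).
\end{equation}
On $[a,a+\pi]$, the function $|\kappa|$ increases to a maximum $K$ and then decreases, because its logarithmic derivative $2\theta+\cot\theta$ has a single zero there. Note that $1\le K\le|b|e^{(a+\pi)^2}$. Let $F(y)=\int_0^yg$ and $\mathcal E=F(y)+|\kappa|\zeta^2/2$. For $t>t_a$,
\begin{equation}\label{en}
\dot{\mathcal E}=-\kappa^2\dot\theta+\frac{\zeta^2}2\frac{d|\kappa|}{dt},\qquad
\frac d{dt}\frac{\mathcal E}{|\kappa|}=-|\kappa|\dot\theta+F(y)\frac d{dt}\frac1{|\kappa|}.
\end{equation}

We claim that $\liminf_{t\to\infty}\mathcal E/|\kappa|=0$. Otherwise $F(y)\ge|\kappa|/C$ for large $t$. Then $y$ has a fixed sign, say positive, and $g(y)\ge|\kappa|^{1/2}/C$. This gives $\dot\zeta>0$ for large $t$, hence $\zeta<0$ and $\dot y=\kappa\zeta>0$, which contradicts $y\to0$.

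While $|\kappa|$ decreases, the claim and the second identity in \eqref{en} give $\mathcal E\le K\int_\theta^{\theta_\infty}|\kappa|$. While $|\kappa|$ increases, the first identity gives $\dot{\mathcal E}\ge-K|\kappa|\dot\theta$. Integrating up to the maximum of $|\kappa|$, or to $t=\infty$ if it is not reached, yields the same bound. Therefore $\mathcal E\le\pi K^2$ on $[t_a,\infty)$, and on this interval
\[
|y|\le CK^{\frac2{p+1}},\qquad|g(y)|\le CK^{\frac{2p}{p+1}}.
\]
Let $Z=\sup_{t\ge t_a}|\zeta|$. Since $\frac d{dt}|\zeta|^3/3\ge-(K|\zeta|+|g|)\dot\theta$ and $\zeta\to0$, we have $Z^3\le C(KZ+K^{2p/(p+1)})$. As $p>3$, this gives $Z\le CK^{2p/(3p+3)}$. Consequently
\[
W(t_a)\le|y(t_a)|Z\le CK^{\frac{2p+6}{3p+3}},
\]
where $C$ depends only on $\alpha$ and $p$. The exponent is less than one, so this contradicts \eqref{Wlow} once $a_0$ is large.

Hence $\kappa(\theta_\infty)>0$. The $(y,r)$-block of the linearization at the limit has determinant $-\alpha\kappa(\theta_\infty)<0$, so it has a positive eigenvalue. By (F2), the solutions with such limits fill a flow-invariant null set. Since $W(0)>0$ forces $\zeta(0)\ne0$, the flow is transverse to the plane $\theta=\theta(0)$ at our initial states. By Fubini's theorem in flow-box coordinates, the exceptional initial states are null in that plane.

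(b) We construct an attracting self-similar escape. Put $R=-r$ and work where $R,\zeta>0$. There $\zeta^2=R^2+2W$ and $y=2W/(\zeta+R)$. With $\theta$ as the independent variable,
\begin{equation}\label{RD}
\frac{dR}{d\theta}=\frac{g(y)}{\zeta^2},\qquad\frac{dD}{d\theta}=\frac{yg(y)}{\zeta^2}.
\end{equation}
Define
\[
A=|b|\theta^m,\qquad d=\frac DA,\qquad\omega=\frac{\alpha\theta A^p}{R^{p+3}},\qquad z=\frac{1+pm}{p+3},\qquad h=d-\operatorname{sgn}(b)\cos\theta.
\]
Then $m/2\le z<m$, and $z=m/2$ exactly when $p=3-2/m$. While $X=(\ln\omega,d)$ stays in a fixed compact set, $A/R\to\infty$ as $\theta\to\infty$, and
\[
\eta:=A/R^2\asymp|b|^{\frac{3-p}{p+3}}\theta^{m-2z}
\]
with constants independent of $b$. By \eqref{Gm}, $W=A[h+O(1/\theta)]$. For small $\eta$ it follows that $\zeta^2=R^2[1+O(\eta)]$ and $y=(A/R)[h+O(\eta+1/\theta)]$. Then \eqref{RD} becomes
\begin{equation}\label{avg}
\theta\frac{dX}{d\theta}=\mathcal F(X,\theta)+O\big(\eta+\theta^{-1}+(A/R)^{1-p}\big),\qquad
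\mathcal F=\begin{bmatrix}(p+3)(z-\omega\lceil h\rfloor^p)\\-md+\omega|h|^{p+1}\end{bmatrix}.
\end{equation}
If $p>3-2/m$, the error is as small as we wish for all large $\theta$. If $p=3-2/m$, the same holds after first choosing $|b|$ small.

Let $\phi(d)$ and $\psi(d)$ be the means of $\lceil h\rfloor^p$ and $|h|^{p+1}$ over one period, and let $\bar{\mathcal F}$ be the mean of $\mathcal F$. The ratio $d\phi(d)/\psi(d)$ vanishes at $d=0$ and tends to $1$ as $d\to\infty$, so it equals $z/m$ at some $d_*>0$. With $\omega_*=z/\phi(d_*)$ we have $\omega_*\psi(d_*)=md_*$. This gives a zero $X_*$ of $\bar{\mathcal F}$, which does not depend on $b$. Since $\psi'=(p+1)\phi$, the Jacobian at $X_*$ is
\[
\begin{bmatrix}-(p+3)z&-(p+3)\omega_*\phi'\\ \omega_*\psi&-m+(p+1)z\end{bmatrix}.
\]
Its trace is $-m-2z<0$. The derivative $\phi'$ is $p$ times the mean of $|h|^{p-1}$, so $\psi\phi'\ge p\phi^2$ by the Cauchy--Schwarz inequality. The determinant is therefore at least $(p+3)z(m-z)>0$. Thus $X_*$ is a hyperbolic sink, and $\bar{\mathcal F}$ points strictly inward on a small ellipse around it.

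The function $\Xi(X,\theta)=\int_0^\theta[\mathcal F(X,s)-\bar{\mathcal F}(X)]\,ds$ is periodic in $\theta$ and $C^1$ in $X$. Hence $\tilde X=X-\Xi(X,\theta)/\theta$ satisfies $\theta\,d\tilde X/d\theta=\bar{\mathcal F}(\tilde X)$ up to an error of the same size as in \eqref{avg}. If $\theta(0)$ is large and $\tilde X$ starts inside the ellipse, it never leaves. Then $\theta\to\infty$ with $\zeta\asymp R\asymp\theta^z$. The elapsed time $\int d\theta/\zeta^2$ is finite because $2z\ge m>1$.
\pe

At order three and above, the obstruction lies in the dynamics that remain when $\zeta=0$. Their leading part is $y^{(n)}=-c\lceil y\rfloor^p$ with $c>0$. Oscillatory blow-up for such equations, and its study by integration by parts, are classical \cite{kc,gp}. We need a version that survives integrable perturbations. Write the equation as
\begin{equation}\label{ef}
\dot x=\mathcal H(x):=(x_1,\dots,x_{n-1},-c\lceil x_0\rfloor^p),\qquad x=(x_0,\dots,x_{n-1}).
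\end{equation}
With $\nu=n/(p-1)$, it is invariant under the dilation $x_j\mapsto\lambda^{\nu+j}x_j$ combined with $t\mapsto t/\lambda$. Let $\rho(x)=\max_j|x_j|^{1/(\nu+j)}$.

\begin{lem}\label{l2}
Let $n\ge3$ and $p>1$. There are $T,\eta>0$ and a dilation-invariant set $\mathcal K$ with nonempty interior that have the following property. If $\dot x=\mathcal H(x)+\chi(t)$, $x(0)\in\mathcal K$, $\rho(x(0))=1$ and $\int_0^T|\chi|\le\eta$, then $\rho(x)$ reaches $2$ by time $T$, and $x\in\mathcal K$ when it first does.
\end{lem}

\pb
For $0\le j\le l\le n$, define quadratic forms by $Q_{j,j}=0$, $Q_{j,j+1}=x_j^2/2$ and $Q_{j,l}=x_jx_{l-1}-Q_{j+1,l-1}$. Put $x_n=-c\lceil x_0\rfloor^p$. By induction, along \eqref{ef},
\[
\dot Q_{j,l}=x_jx_l\quad(l-j\text{ odd}),\qquad\dot Q_{j,l}=x_jx_l-(-1)^sx_{j+s}^2\quad(l-j=2s).
\]
Let $F_0=c|x_0|^{p+1}/(p+1)$. If $n$ is odd or divisible by $4$, put $U=-Q_{0,n}$ and $H=0$. Then $\dot U\ge c|x_0|^{p+1}$. If $n=2s$ with $s\ge3$ odd, put
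\[
H=F_0+Q_{1,n}=F_0+\sum_{j=1}^{s-1}(-1)^{j-1}x_jx_{n-j}+\frac{x_s^2}2,\qquad U=\sum_{j=1}^{s-1}(-1)^jQ_{j,n-j}.
\]
Then $\dot U=F_0+(s-\frac12)x_s^2-H$. In all cases,
\begin{equation}\label{UH}
\dot H=0,\qquad\dot U\ge F_0-H.
\end{equation}
The functions $U$ and $H$ are homogeneous of degrees $2\nu+n-1$ and $2\nu+n$. Both vanish at $(0,\dots,0,1)$, because $n\ge3$. For $\delta\ge0$, let
\[
\mathcal K_\delta=\big\{U\ge-\sqrt\delta\,\rho^{2\nu+n-1},\ H\le\delta\rho^{2\nu+n}\big\}.
\]
For $\delta>0$, this set contains $(0,\dots,0,1)$ in its interior.

Every nonzero solution of \eqref{ef} starting in $\mathcal K_0$ is unbounded. Indeed, $x_0$ vanishes on no interval, so $U$ is increasing and is positive for $t>0$. If the solution were bounded, $U$ would be a positive constant on its limit set. By \eqref{UH}, $x_0$ would vanish on this invariant set. The set would then be $\{0\}$, where $U=0$, a contradiction.

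The set $\mathcal K_0\cap\{\rho=1\}$ is compact. By continuous dependence, there are $T,\eta_0>0$ and a neighborhood of this set from which $\rho$ reaches $2$ by time $T$ whenever $\int_0^T|\chi|\le\eta_0$. For small $\delta$, this neighborhood contains $\mathcal K_\delta\cap\{\rho=1\}$. Start in the latter set, with $\int_0^T|\chi|\le\eta\le\eta_0$. Until $\rho$ reaches $2$, \eqref{UH} gives
\[
H\le\delta+C\eta,\qquad U\ge-\sqrt\delta-T(\delta+C\eta)-C\eta.
\]
Choose $\delta$ small and then $\eta$ small, so that $H\le2\delta$ and $U\ge-2\sqrt\delta$. At $\rho=2$, these inequalities imply $x\in\mathcal K_\delta$. Take $\mathcal K=\mathcal K_\delta$.
\pe

\begin{thm}\label{t3}
Consider a uniform network with $n\ge3$, $p>1$ and arbitrary design constants. Suppose $\liminf_{\theta\to\infty}B(\theta)/\theta^{4/3}>0$, as is the case for $\Nu_{\rm e}$ and $\Nu_m$. Then, for every $\theta(0)\ge0$, the synchronous solution escapes in finite time from a nonempty open set of the remaining initial data.
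\end{thm}

\pb
Put $x_j=y^{(j)}$ for $j\le n-2$, $x_{n-1}=k_1\e^{1-n}r$ and $c=\alpha k_1\e^{1-n}>0$. In the coordinates $(x,\zeta,\theta)$, system \eqref{one} consists of $\dot\theta=\zeta^2$, $\dot x_j=x_{j+1}$ for $j\le n-3$, and
\begin{align*}
\dot x_{n-2}&=x_{n-1}+\Lambda(x_0,\dots,x_{n-2})+\e^{1-n}\zeta,\\
\dot x_{n-1}&=-c\lceil x_0\rfloor^p-cx_0,\\
\dot\zeta&=\e^{n-1}b\Nu(\theta)\zeta+w.
\end{align*}
Here $\Lambda$ is linear and $|w|\le C(|\zeta|+|x|+|x_0|^p)$. Start with $|\zeta(0)|<1$, $x(0)\in\mathcal K$ and $\rho(x(0))=\lambda_0$ large, and let $\lambda_l=2^l\lambda_0$.

We prove by induction that the solution passes through stages $l=0,1,\dots$ of the following kind. Stage $l$ begins at a time $t_l$ with $x\in\mathcal K$ and $\rho=\lambda_l$. It ends when $\rho$ first equals $2\lambda_l$, and it lasts at most $T/\lambda_l$. The constants below do not depend on $l$ or $\lambda_0$.

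Suppose stage $l$ has begun, and let $t\le t_l+T/\lambda_l$ be a time in it. Put $\mu=2\nu+2n-3$, so that $\mu>3$. Since $p\nu=\nu+n$, we have $|w|\le C(|\zeta|+\lambda_i^{\nu+n})$ in stage $i$. Summing over the stages gives $\|w\|_t^2\le C(\theta+\lambda_l^{\mu+2})$. Multiplying the $\zeta$-equation by $\zeta$ and integrating, as in Step~3 of Lemma~\ref{l1}, we obtain
\[
B(\theta)\le C\big(1+\theta+\theta^{1/2}\lambda_l^{(\mu+2)/2}\big).
\]
The hypothesis on $B$ gives $\theta\le C\lambda_l^{3(\mu+2)/5}$, which is $o(\lambda_l^\mu)$ because $\mu>3$. The same integration bounds $\zeta$, so the solution does not escape during this part of the stage.

The rescaled state $X_j(\tau)=\lambda_l^{-\nu-j}x_j(t_l+\tau/\lambda_l)$ satisfies $dX/d\tau=\mathcal H(X)+\chi$. As long as $\tau\le T$ and the stage has not ended, the Cauchy--Schwarz inequality gives
\[
\int_0^\tau|\chi|\le\frac C{\lambda_l}+C\lambda_l^{-(\nu+n-2)}\int_{t_l}^{t}|\zeta|\le\frac C{\lambda_l}+C\big(\theta\lambda_l^{-\mu}\big)^{1/2}.
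\]
This is at most $\eta$ if $\lambda_0$ is large. Lemma~\ref{l2}, with $\chi$ extended by zero, completes the induction. Hence $\rho(x)$ becomes unbounded within time $\sum_lT/\lambda_l=2T/\lambda_0$.
\pe

\begin{rem}
These limits are caused by the real-time gradient. Replace $\nabla f_i(y_i)$ in \eqref{ctr} by $\nabla f_i(r_i)$, and keep Assumptions \ref{a1}--\ref{a2}. In the notation of Lemma~\ref{l1}, the derivative of $|r|^2/2+|v|^2/(2\alpha\beta)$ is then at most $-\sum_ir_ig_i(r_i)$. So $r$ and $v$ are bounded, $r_i$ converges to the minimizer, and $\dot r$ is square integrable and tends to zero. The proof of \cite[Theorem 1]{tang} needs nothing more from the generator. That controller therefore works for all orders and all exponents.
\end{rem}

\begin{rem}
The first-order threshold depends on the gain, and very narrow spikes remove it. Let $\varphi$ be smooth, supported in $[0,1]$, and have range $[-1,1]$. Add $\sum_{j\ge1}h_j\varphi((\theta-j)e^{h_j})$ to the primitive of $\Nu_{\rm e}$, choosing $h_j$ recursively so that $\ln h_j\ge E(j)+e^{3(j+1)^2}$. At $\Theta=j+e^{-h_j}$ we have $B(\Theta)\ge h_j/2$, while $\int_0^\Theta E^\gamma\le j\ln h_j+o(1)$ for each $\gamma<1$. By \eqref{e1} and \eqref{e3}, this gain solves the problem for all exponents under the hypotheses of Lemma~\ref{l1}. Theorem~\ref{t3} still applies to it.
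\end{rem}

\section{Examples}\label{sec:ex}

The following examples are consequences of the proofs above. In both, the graph is undirected and connected.

{\em Example 1}. Take first-order agents with a common $b\neq0$ and $f_i(y)=y^2/2+y^4/4$, so that $p=3$. With the gain $e^{\theta^2}\sin\theta$, every solution reaches optimal consensus by Theorem~\ref{t1}. With the gain $\theta^2\sin\theta$, Theorem~\ref{t2}(b) applies with
\[
z=\tfrac76,\qquad\phi(d)=d^3+\tfrac32d,\qquad\psi(d)=d^4+3d^2+\tfrac38,\qquad d_*^2=\frac{6+\sqrt{246}}{20}>1.
\]
If the trapping ellipse is small enough, $h$ stays bounded away from zero. Near the escape time $t_*$ we then have
\[
\theta\asymp(t_*-t)^{-3/4},\qquad-r\asymp(t_*-t)^{-7/8},\qquad y\asymp(t_*-t)^{-5/8}.
\]
The outputs and their references diverge in opposite directions.

{\em Example 2}. Take a uniform network with $f_i(y)=y^2/2+y^6/6$ and the gain $e^{\theta^2}\sin\theta$. Single integrators have unbounded solutions by Theorem~\ref{t2}(a). Double integrators always reach optimal consensus by Theorem~\ref{t1}(a). Chains of three or more integrators have solutions with finite escape time by Theorem~\ref{t3}. All three statements hold for every choice of the design constants, and both failures occur with $\theta_i(0)=0$.

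\section{Conclusion}\label{sec:con}

For the real-time gradient controller of \cite{tang} with the gain $e^{\theta^2}\sin\theta$, the critical growth exponent on connected undirected graphs is $3$ at order one, infinite at order two, and $1$ at every higher order. For $\theta^m\sin\theta$, it is $3-2/m$ at order one. We have not determined whether the bound $2m-1$ at order two is sharp, or whether Theorem~\ref{t1} extends to weight-balanced digraphs.

\end{document}
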